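# What the Surrogate Buys: The Exact Polynomial-Time Approximation Ratio of EAMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

EAMC (Bian et al. 2020) is an evolutionary algorithm for maximizing a monotone function $f$ on $n$ items subject to a monotone cost constraint $c(X)\le B$. It is steered by the surrogate $f/(1-e^{-ac/B})$, where $a$ is the submodularity ratio $\alpha>0$ of $f$ or a lower bound on it. Its known guarantee is $(\alpha/2)(1-e^{-a})$. We ask what the exponential in this surrogate is worth, and compute the polynomial-time approximation ratio $\rho$ of EAMC for all $0\le a\le\alpha$, where $a=0$ denotes the limiting surrogate $f/c$. It is given by $\rho/(1-\rho)=\alpha(1-e^{-a/2})/(a/2)$. EAMC reaches this ratio in $O(n^3)$ expected iterations; for non-linear costs, the comparison is with the same reduced-budget optimum as in earlier work. Exceeding it by a constant can take $2^{n^{\Omega(1)}}$ iterations, even for linear costs. For submodular $f$, linear costs and $a=1$, the ratio is about $0.4404$, so EAMC is strictly better in the worst case than the generalized greedy algorithm. Underestimating $\alpha$ improves the worst-case ratio, up to $\alpha/(1+\alpha)$. The exponential pays off when costs are linear and the items of an optimal solution are vanishingly cheap: there the exact ratio increases with $a$, from $\alpha/(1+\alpha)$ to $1-e^{-\alpha}$.

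## Introduction

Many selection tasks, including budgeted coverage, influence maximization and sensor placement, have the form

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B, \tag{1}$$

where $V$ has $n$ items and both $f$ and $c$ are monotone. For submodular $f$ and linear $c$, the best ratio attainable with polynomially many queries is $1-1/e$ (Nemhauser and Wolsey 1978; Sviridenko 2004). Zhang and Vorobeychik (2016) allowed general monotone costs, at the price of comparing with an optimum for a reduced budget. Qian *et al.* (2017) also dropped the submodularity of $f$. They obtained the ratio $(\alpha/2)(1-e^{-\alpha})$, where $\alpha$ is the submodularity ratio of $f$, for the generalized greedy algorithm and for the evolutionary algorithm (EA) POMC.

Bian *et al.* (2020) obtained the same ratio with an EA that runs in polynomial expected time. Their algorithm, EAMC, stores for each subset size the best solution found under $f$ and the best under the surrogate $f(X)/(1-e^{-ac(X)/B})$. The parameter $a$ is meant to be $\alpha$. Since $\alpha$ is hard to compute, they allow $a<\alpha$, and their guarantee then falls to $(\alpha/2)(1-e^{-a})$.

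This bound suggests that a good estimate of $\alpha$ is essential. It also leaves open whether the experimental advantage of EAMC over the greedy algorithm has a worst-case counterpart. In this paper we therefore ask how the true performance of EAMC depends on its surrogate.

Let $\phi_a(x)=(1-e^{-ax})/a$ for $a>0$ and $\phi_0(x)=x$, and define

$$\rho(\alpha,a)=\frac{2\alpha\phi_a(1/2)}{1+2\alpha\phi_a(1/2)},\qquad
\sigma_\delta(\alpha,a)=\frac{\alpha\phi_a(1-\delta)}{\alpha\phi_a(1-\delta)+e^{-a(1-\delta)}}. \tag{2}$$

For $0<\alpha\le1$ and $0\le a\le\alpha$, we prove the following.

- EAMC attains $\rho(\alpha,a)$ for problem (1) within the running time bound of Bian *et al.* and against their benchmark. This value always exceeds $0.44\alpha$, whereas the earlier bound is at most $\alpha^2/2$.
- EAMC guarantees no larger constant in polynomial time, even for linear costs.
- For linear costs, if some optimal solution has only items of cost at most $\delta B$, the polynomial-time ratio of EAMC lies between $\sigma_\delta(\alpha,a)$ and $\sigma_0(\alpha,a)$.

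The function $\rho$ decreases in $a$ and $\sigma_0$ increases in $a$. So the exponential trades worst-case quality for quality on optima made of cheap items, and the best worst-case choice, $a=0$, needs no knowledge of $\alpha$. Table 1 gives some values.

| $\alpha$ | Earlier bound, $a=\alpha$ | Worst case, $a=\alpha$ | Cheap items ($\delta\to0$), $a=\alpha$ | Both regimes, $a=0$ |
|---|---|---|---|---|
| 1 | 0.3161 | 0.4404 | 0.6321 | 0.5000 |
| 0.5 | 0.0984 | 0.3067 | 0.3935 | 0.3333 |
| 0.1 | 0.0048 | 0.0889 | 0.0952 | 0.0909 |

Table 1: The earlier guarantee and the exact ratios of EAMC.

To our knowledge, $(\alpha/2)(1-e^{-\alpha})$ was the best published guarantee of any EA for problem (1) in its full generality. For submodular $f$ and linear $c$, other algorithms have higher ratios than EAMC, as reviewed below. In that case our contribution is the exact ratio and the separation from the generalized greedy algorithm, whose ratio is about $0.42944$.

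## Preliminaries

We write $X+v$ for $X\cup\{v\}$ and $f(v\mid X)$ for $f(X+v)-f(X)$. All objective and cost functions are monotone and vanish at $\emptyset$.

**Definition 1** (Submodularity Ratio (Zhang and Vorobeychik 2016))**.** *The submodularity ratio $\alpha_f$ is the largest $\alpha\in[0,1]$ such that $f(v\mid X)\ge\alpha f(v\mid Y)$ whenever $X\subseteq Y$ and $v\notin Y$.*

Thus $f$ is submodular iff $\alpha_f=1$. As in earlier work, the algorithm sees only a monotone approximation $\hat c$ of the cost, with $c\le\hat c\le\psi c$. We assume $\hat c(\{v\})>0$ for all $v$, so that the surrogate is defined. A set $X$ is *feasible* if $\hat c(X)\le B$, and $K$ denotes the largest size of a feasible set. For linear costs we take $\hat c=c$.

The benchmark used for problem (1) by Qian *et al.* (2017) and Bian *et al.* (2020) is a set $\tilde X$ maximizing $f$ subject to

$$c(X)\le B\cdot\frac{\alpha_{\hat c}\,\big(1+\alpha_c^2(K_c-1)(1-\kappa_c)\big)}{\psi K_c}. \tag{3}$$

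Here $K_c=\max\{|X|:c(X)\le B\}$ and $1-\kappa_c=\min_v c(v\mid V\setminus\{v\})/c(\{v\})$. For linear costs, $\tilde X$ is a true optimum. Our guarantee holds against every set of the following kind, and Lemma 1 shows that $\tilde X$ is one of them.

**Definition 2** (Safe Set)**.** *Let $\bar c(v)=\max_{X\not\ni v}\hat c(v\mid X)$. A set $O$ is safe if $\sum_{v\in O}\bar c(v)\le B$.*

**Definition 3** (Polynomial-Time Ratio)**.** *The polynomial-time ratio of an EA on a class of instances is the supremum of the numbers $r$ such that, for some polynomial $p$ and every instance in the class, the expected number of iterations until the population contains a feasible $X$ with $f(X)\ge rf(\tilde X)$ is at most $p(n)$.*

## Previous Algorithms

### Greedy Algorithms

The generalized greedy algorithm scans items by current gain per unit cost, skips those that do not fit, and compares the result with the best single item. For submodular $f$ and linear $c$, its ratio is at least $0.427$ (Feldman, Nutov, and Shoham 2023) and at most $0.42945$ (Kulik, Schwartz, and Shachnai 2021). Baliga, Xie, and Byju (2026) determined the exact value, about $0.42944$.

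In the same setting, Greedy+Max attains $1/2$ (Yaroslavtsev, Zhou, and Avdiukhin 2020). Its analysis sets aside the costliest optimal item, an idea that we borrow in Lemma 3. The ratio $1-1/e$ is now attainable with $O(n^2)$ queries (Jiang et al. 2026).

### Evolutionary Algorithms

For submodular $f$ and linear $c$, Liu and Qian (2025) proved the ratio $1/2$ for POMC and $0.6174$ for their algorithm EPOL. Closest to our work is EVO-SMC (Zhu, Basu, and Pavan 2024). It runs the scheme of EAMC with the surrogate $f/c$ and an additional greedy augmentation, and attains $1/2$. For linear costs, the case $\alpha=1$, $a=0$ of our Theorem 2 is essentially their result. Bian *et al.* (2021) showed that EAMC copes poorly with changing budgets. We know of no earlier tight analysis of EAMC for a fixed budget.

## The EAMC Algorithm

We state EAMC with a general denominator. Call $\phi:[0,1]\to\mathbb R$ *admissible* if it is concave and continuously differentiable, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi'(1)>0$. The surrogate is

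$$g(X)=f(X)/\phi(\hat c(X)/B)\quad\text{for }X\ne\emptyset,\qquad g(\emptyset)=0.$$

The population $P$ has one *bin* for each size $i$. A nonempty bin holds two sets $G_i$ and $F_i$, which may coincide.

**Algorithm 1** EAMC with denominator $\phi$

1. Set $G_0=F_0=\emptyset$ and leave all other bins empty.
2. Repeat $T$ times:
   - Choose $X\in P$ uniformly. Obtain $Y$ by flipping the membership of each item independently with probability $1/n$, and let $i=|Y|$.
   - If $Y$ is infeasible, discard it.
   - Otherwise, if bin $i$ is empty, set $G_i=F_i=Y$.
   - Otherwise, set $G_i=Y$ if $g(Y)\ge g(G_i)$, and set $F_i=Y$ if $f(Y)\ge f(F_i)$.
3. Return a member of $P$ with the largest $f$ value.

Scaling $g$ by a positive constant does not change a run. So $\phi=\phi_a$ with $a>0$ gives exactly the algorithm of Bian *et al.* with parameter $a$.

**Theorem 1.** *(Bian et al. 2020) For $0<a\le\alpha_f$, EAMC with denominator $\phi_a$ finds a feasible $X$ with $f(X)\ge(\alpha_f/2)(1-e^{-a})f(\tilde X)$ in at most $2en^2(n+1)$ expected iterations.*

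## Theoretical Analysis

We first prove the improved guarantee, then construct matching instances, and finally read off the exact ratios.

### The Approximation Guarantee

The proof of Theorem 2 uses three lemmas. The first reduces the benchmark to safe sets.

**Lemma 1.** *The set $\tilde X$ is safe.*

*Proof.* We may assume $\tilde X\ne\emptyset$. Then $c(\tilde X)>0$, so $\alpha_{\hat c}>0$ by Eq. (3). Let $\beta=\alpha_c^2(1-\kappa_c)$. Definition 1 gives $\beta\le1$, and for $v\notin X$ it gives $c(v\mid X)\ge\alpha_c\,c(v\mid V\setminus\{v\})\ge\beta c(\{v\})$.

Let $S=\sum_{v\in\tilde X}c(\{v\})$. Eq. (3) implies $c(\tilde X)\le B$, so $|\tilde X|\le K_c$. Building $\tilde X$ with its costliest item first yields

$$c(\tilde X)\ge\beta S+(1-\beta)S/K_c=S\,(1+\beta(K_c-1))/K_c.$$

Hence $S\le B\alpha_{\hat c}/\psi$. The claim follows from $\bar c(v)\le\hat c(\{v\})/\alpha_{\hat c}\le\psi c(\{v\})/\alpha_{\hat c}$. □

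The second lemma is the inequality that produces the two constants in Eq. (2).

**Lemma 2.** *Let $0<\alpha\le1$, $0\le a\le\alpha$, $\phi=\phi_a$ and $s\in(0,1]$. Let $r$ be $\rho(\alpha,a)$ or $\sigma_{1-s}(\alpha,a)$. Then for all $x\ge0$,*

$$r\,\Phi(x)\le\alpha\phi(s),\qquad\text{where}\quad\Phi(x)=\alpha\phi(\min\{s,x+1-s\})+se^{-ax}.$$

*Proof.* Let $x_0=\max\{0,2s-1\}$. The function $\Phi$ is non-increasing for $x\ge x_0$. On $(0,x_0)$ its derivative $e^{-ax}(\alpha e^{-a(1-s)}-as)$ has constant sign. So it suffices to check

$$\Phi(x_0)=\alpha\phi(s)+se^{-ax_0}\qquad\text{and, if } s>1/2,\qquad\Phi(0)=\alpha\phi(1-s)+s.$$

(1) Let $r=\sigma_{1-s}$. We must show that both values are at most $\alpha\phi(s)+e^{-as}$. For the first, $se^{a(s-x_0)}\le se^{1-s}\le1$. For the second, $\Phi(0)\le1=a\phi(s)+e^{-as}$ and $a\le\alpha$.

(2) Let $r=\rho$, so that $\rho/(1-\rho)=2\alpha\phi(1/2)\le\alpha$. At $x_0$ the claim is equivalent to $e^{ax_0}\phi(s)/s\ge2\phi(1/2)$, that is,

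$$\int_0^1e^{a(x_0-st)}\,dt\ \ge\ \int_0^1e^{-at/2}\,dt.$$

This follows from $x_0-st\ge-t/2$. That inequality is clear for $s\le1/2$, and for $s>1/2$ it reads $(s-1/2)(2-t)\ge0$.

At $0$ the claim is that $H(s)=\alpha\phi(s)-\rho s-\rho\alpha\phi(1-s)$ is non-negative on $[1/2,1]$. We have $H(1/2)=0$. With $b=e^{-a/2}$, we have $\phi(1)=(1+b)\phi(1/2)$ and $\alpha\phi(1/2)\ge1-b$. Thus $\alpha\phi(1)/\rho\ge(1+b)(3-2b)/2\ge1$, which gives $H(1)\ge0$.

If $\rho\le1/e$, then $H''(s)=\alpha a(\rho e^{-a(1-s)}-e^{-as})\le0$, and concavity finishes the proof. If $\rho>1/e$, then $\alpha\ge\rho/(1-\rho)\ge e\rho/(e-1)$, and the AM–GM inequality gives

$$H'(s)=\alpha\big(e^{-as}+\rho e^{-a(1-s)}\big)-\rho\ \ge\ 2\alpha\sqrt{\rho e^{-a}}-\rho\ \ge\ \frac{2\rho}{e-1}-\rho>0.$$

So $H(s)\ge H(1/2)=0$ in this case too. □

Now scale so that $B=1$, and fix a safe set $O$ with $f(O)=1$. Let $v^*$ maximize $\bar c$ over $O$, and suppose that $s=1-\bar c(v^*)$ is positive. Take $\alpha=\alpha_f$, take $a$, $\phi$ and $r$ as in Lemma 2, and put $\lambda=r/\phi(s)$. Call $X$ *on track* if $f(X)\ge\lambda\phi(\hat c(X))$. For nonempty $X$ this means $g(X)\ge\lambda$. The third lemma says that such a set can be extended by a single item until the target value $r$ is reached.

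**Lemma 3.** *If $X$ is on track and $f(X)<r$, then there is $v\notin X$ such that $X+v$ is feasible, and either $X+v$ is on track or $f(X+v)\ge r$.*

*Proof.* Let $x=\hat c(X)$. From $\lambda\phi(x)\le f(X)<\lambda\phi(s)$ we get $x<s$. So for every $v\in O$ we have $\hat c(X+v)\le x+1-s<1$. Put

$$\Lambda=\lambda\phi(\min\{s,x+1-s\})=\min\{r,\lambda\phi(x+1-s)\}.$$

(1) Suppose $f(X+v^*)\ge\Lambda$. Take $v=v^*$ if $v^*\notin X$. Otherwise take any $v\in O\setminus X$, which exists because $f(X)<1$. Then $f(X+v)\ge\Lambda$, which gives the claim.

(2) Suppose $f(X+v^*)<\Lambda$. The set $O'=O\setminus(X+v^*)$ is nonempty, and $\sum_{v\in O'}\bar c(v)\le s$. Adding its items to $X+v^*$ one at a time and applying Definition 1 gives

$$\sum_{v\in O'}f(v\mid X)\ \ge\ \alpha\big(1-f(X+v^*)\big)\ \ge\ \alpha(1-\Lambda)\ \ge\ \lambda se^{-ax},$$

where the last step is Lemma 2 divided by $\phi(s)$. Hence some $v\in O'$ has $f(v\mid X)\ge\lambda\bar c(v)\phi'(x)$. By concavity,

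$$f(X+v)\ge\lambda\big(\phi(x)+\bar c(v)\phi'(x)\big)\ge\lambda\phi(x+\bar c(v))\ge\lambda\phi(\hat c(X+v)).\qquad□$$

**Theorem 2.** *Let $\alpha=\alpha_f>0$, $0\le a\le\alpha$ and $\delta\in(0,1]$. Let $O$ be a safe set with $\bar c(v)\le\delta B$ for all $v\in O$. EAMC with denominator $\phi_a$ finds a feasible $X$ with*

$$f(X)\ge\max\{\rho(\alpha,a),\sigma_\delta(\alpha,a)\}\cdot f(O)$$

*in at most $enK\min\{2K+1,2n\}\le2en^3$ expected iterations. In particular, it reaches $\rho(\alpha,a)f(\tilde X)$ within this time.*

*Proof.* The case $f(O)=0$ is trivial, so scale as above. The population has at most $P_{\max}=\min\{2K+1,2n\}$ members. An iteration therefore adds a prescribed item to a prescribed member, and changes nothing else, with probability at least $1/(enP_{\max})$.

If $s=0$, then $O=\{v^*\}$, and one such step from $\emptyset$ suffices. Otherwise let $r=\max\{\rho,\sigma_{1-s}\}$. We have $\sigma_{1-s}\ge\sigma_\delta$, because $s\ge1-\delta$ and $\phi_a(s)e^{as}$ increases in $s$.

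Following Bian *et al.* (2020), but with the threshold $\lambda$, let $J$ be the largest $i$ such that $G_i$ exists and is on track. Initially $J=0$, and $J$ never decreases. While no member has value at least $r$, Lemma 3 applies to the current $G_J$. So in each iteration, with probability at least $1/(enP_{\max})$, either $J$ increases or the value $r$ is reached. If $J=K$, Lemma 3 forces $f(G_J)\ge r$. Thus at most $K$ such events are needed. The best $f$ value in $P$ never decreases, and the last statement follows from Lemma 1. □

### Matching Hard Instances

The next theorem applies to every admissible denominator. Put $\gamma=\phi'(1)/\phi(1)\in(0,1]$, and define $r_{\rm I}$ and $r_{\rm II}$ by

$$\frac{r_{\rm I}}{1-r_{\rm I}}=\alpha\max\Big\{2\phi(1/2),\ \frac{2}{2+\gamma}\Big\},\qquad r_{\rm II}=\frac{\alpha}{\alpha+\gamma}. \tag{4}$$

Note that $r_{\rm I}\le\alpha/(1+\alpha)$.

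**Theorem 3.** *Fix $\alpha\in(0,1]$, an admissible $\phi$, $\eta>0$ and $r\in\{r_{\rm I},r_{\rm II}\}$. For every large $k$ there is an instance with $n=\Theta(k^{47})$ items, positive linear costs and $\alpha_f=\alpha$, with the following property. With probability $1-O(1/k)$, no solution held by EAMC in its first $2^k$ iterations has value above $r+\eta$ times the optimum. For $r=r_{\rm II}$, the instance has an optimal solution whose items each cost at most $B/k^2$.*

The instance hides a good solution that is made partly or wholly of small *pieces*. An item $z$, costing just over $B/2$, has a slightly better surrogate value than a few pieces and captures the sets $G_i$. This alone does not stop EAMC, which can also progress through the sets $F_i$ and through bins too large to contain $z$. We block these routes with nearly worthless items that use up the remaining budget. They are so cheap that deleting $k$ of them does not make room for one piece.

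Keeping marginal gains low until many optimal items are present is a familiar device in oracle lower bounds (Nemhauser and Wolsey 1978; Harshaw et al. 2019). Cheap decoys also occur, with a different role, in the hard instances for the greedy algorithm cited above.

**Items.** Let

$$q=k^{16},\qquad L=k^2q,\qquad R=k^4q,\qquad B=2R+1,\qquad M=2R/q=2k^4.$$

There are four types of *decoys*, with $k^{47}$ copies of each:

| Type | dust | filler | $z$-item | $w$-item |
|---|---|---|---|---|
| Cost | $1$ | $q+1$ | $R+1$ | $B-q$ |

The remaining items are *key items*, and together they form a feasible set $O$.

- In instance I, used for $r=r_{\rm I}$, they are $m=k^2$ pieces of cost $L$ and one item $v^*$ of cost $R+1$.
- In instance II, used for $r=r_{\rm II}$, they are $m=2k^2$ pieces of cost $L$.

We call $v^*$, the $z$-items and the $w$-items *heavy*. A feasible set has at most one heavy item and at most $M$ fillers. If it has a $w$-item, its other items are all dust.

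**Objective.** For a set $X$, let $y$ be its number of pieces divided by $m$, and let $t$ be its number of fillers. Let $\chi_*,\chi_z,\chi_w\in\{0,1\}$ indicate whether it contains $v^*$, a $z$-item and a $w$-item, respectively. With $\theta=\alpha y+(1-\alpha)\max\{0,y-1/k\}$ and $C=\max\{y,\chi_z\}$, define

$$\begin{aligned}
\text{I:}\quad&f_0=(1-r-r/\alpha)\,\theta+r\big(C+\chi_*+(1/\alpha-1)\chi_*C\big),&&D=2\alpha(1-r),&&D_z=D-2r;\\
\text{II:}\quad&f_0=\theta+r\chi_z(1-\theta),&&D=\alpha,&&D_z=\alpha(1-r).
\end{aligned}$$

The constants $D$ and $D_z$ measure the gain of the first few pieces per fraction of the budget, without and with a $z$-item. In both instances, Eq. (4) gives

$$0\le D_z\le\gamma r<D\qquad\text{and}\qquad D\phi(1/2)\le r. \tag{5}$$

For instance II, the last inequality holds because $\phi(1/2)\le1/2\le1/(\alpha+\gamma)$.

Choose $0<\varepsilon<\min\{\eta/4,(1-r)/6\}$ so small that

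$$\mu:=\gamma(r+\varepsilon)<D\qquad\text{and}\qquad(r+3\varepsilon)\phi(1/2)<r\phi(1). \tag{6}$$

Then choose $0<\tau<\varepsilon/2$ so small that $\xi_0:=2\tau/D$ satisfies

$$\xi_0\le1/2\qquad\text{and}\qquad r\xi_0<(r+\varepsilon)\phi(\xi_0). \tag{7}$$

This is possible because $\phi'(0)=1$. The objective is

$$f=f_0+2\varepsilon\chi_z+(r+3\varepsilon)\chi_w+h_t,\qquad h_t=\min\Big\{\mu\,\frac{t(q+1)}B,\ \tau\Big(\frac{t(q+1)}B+\frac14\Big)\Big\}.$$

From now on $k$ is large. Asymptotic notation refers to $k\to\infty$ and is uniform over the sets considered.

**Lemma 4.** *The function $f$ is monotone, $\alpha_f=\alpha$, and $f(O)=1-O(1/k)$. In instance II, $O$ is optimal.*

*Proof.* The functions $C$, $\chi_z$, $\chi_w$ and $h_t$ are monotone and submodular. The gain of a piece in $\theta$ always lies in $[\alpha/m,1/m]$.

In the bracket of instance I, the gain of $v^*$ lies in $[1,1/\alpha]$. The gain of any other item is its gain in $C$ times a factor in $[1,1/\alpha]$. In $f_0$ of instance II, the gain of a piece is its gain in $\theta$ times the non-increasing factor $1-r\chi_z$, and the gain of a $z$-item is non-negative and non-increasing.

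So $f$ is a non-negative combination of monotone functions with submodularity ratio at least $\alpha$. The ratio $\alpha$ is attained by $v^*$ in instance I and by a piece in instance II. The value of $O$ follows from $\theta=1-(1-\alpha)/k$ at $y=1$.

In instance II, a feasible set with a heavy item has $\theta\le y\le1/2$, so its value is at most $(1+r)/2+3\varepsilon<f(O)$. Without a heavy item, omitting $j\ge1$ pieces loses at least $Dj/(2k^2)$. The fillers that then fit gain at most $\mu(jL+1)/B=(\mu+o(1))j/(2k^2)$, which is less. No filler fits beside all of $O$. □

A feasible set $Y$ with $t$ fillers and $j\le k$ pieces has $h_t\le5\tau/4$ and $\theta=\alpha y$. Hence

$$f(Y)=\begin{cases}
Dj/(2k^2)+h_t\ \le\ 2\tau&\text{if $Y$ has no heavy item,}\\
r+O(1/k)+h_t\ <\ r+\varepsilon&\text{if }v^*\in Y,\\
r+2\varepsilon+D_zj/(2k^2)+h_t\ <\ r+3\varepsilon&\text{if $Y$ has a $z$-item,}\\
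r+3\varepsilon&\text{if $Y$ has a $w$-item.}
\end{cases} \tag{8}$$

For $1\le i\le R+1$, let $Z_i$ denote any set consisting of one $z$-item and $i-1$ dust items. The next lemma shows that the surrogate prefers these sets.

**Lemma 5.** *Let $Y$ be a feasible set of size $1\le i\le R+1$ with at most $k$ pieces. If $Y$ is not of the form $Z_i$, then $g(Y)<g(Z_i)$.*

*Proof.* Let $x=c(Z_i)/B=(R+i)/B$, and let $Y$ have $j$ pieces, $t$ fillers and $d$ dust items. We distinguish four cases.

(1) If $v^*\in Y$, then $c(Y)\ge c(Z_i)$ and $f(Y)<f(Z_i)$.

(2) If $Y$ has a $w$-item, then $i\le q+1$. So $x=1/2+o(1)$ and $c(Y)/B=1-o(1)$, and Eq. (6) applies.

(3) If $Y$ has a $z$-item, then $c(Y)/B=x+\Delta$ with $\Delta=(tq+j(L-1))/B>0$. Since $D_z<\mu$,

$$f(Y)\le f(Z_i)+(1+o(1))\mu\Delta<(1+\gamma\Delta)f(Z_i).$$

On the other hand, $\phi(x+\Delta)\ge\phi(x)+\phi'(1)\Delta\ge(1+\gamma\Delta)\phi(x)$.

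(4) Suppose $Y$ has no heavy item. We may assume $f(Y)>0$. Since $\mu<D$, its pieces and fillers together cost at least $2Rf(Y)/D$. Let $\xi=2Rf(Y)/(DB)\le\xi_0$, so that $c(Y)/B\ge\xi+d/B$. Write $x=x'+d/B$, where $x'=(R+t+j)/B=1/2+o(1)$ and $x'\ge\xi$. As $\log\phi$ is concave,

$$g(Y)\phi(x)\le f(Y)\frac{\phi(x'+d/B)}{\phi(\xi+d/B)}\le f(Y)\frac{\phi(x')}{\phi(\xi)}=(1+o(1))\,D\phi(1/2)\frac{\xi}{\phi(\xi)}.$$

The quotient $\xi/\phi(\xi)$ is non-decreasing. By Eqs. (5) and (7), the right side is therefore less than $r+2\varepsilon=f(Z_i)$. □

We next describe the populations that arise. A set is *clean* if it has no key item. We *stop* the run after the first iteration that flips more than $k$ bits or admits a set that is not clean. Lemmas 6 and 7 concern populations before this happens.

An offspring is an *improvement* if it fills an empty bin or strictly increases some $f(F_i)$ or $g(G_i)$. A population is *quiet* if no improvement can be obtained by adding one decoy to a member.

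Split the sizes $q+2,\dots,B$ into $M-1$ *blocks* of $q$ consecutive integers. One block ends at $R+1$. For $i$ in a block with last element $i^+$, define

$$t_i^*=\begin{cases}(R+1-i^+)/q&\text{if }i\le R+1,\\(B-i^+)/q&\text{if }i>R+1.\end{cases}$$

Feasible sets of size above $R+1$ have no heavy item. Let $X$ be a clean feasible set of size $i>q+1$ with $t$ fillers, and suppose that it has a $z$-item if $i\le R+1$. Its unused budget is

$$B-c(X)=(t_i^*-t)q+(i^+-i),\qquad\text{where }0\le i^+-i<q. \tag{9}$$

Call a nonempty bin $i>q+1$ *loose* if $F_i$ has fewer than $t^*_i$ fillers.

**Lemma 6.** *A quiet population has the following properties.*

*(a) For $1\le i\le R+1$, bin $i$ is nonempty and $G_i$ has the form $Z_i$. The set $F_i$ has a $w$-item if $i\le q+1$, and a $z$-item otherwise.*

*(b) In a nonempty bin $i>R+1$, the sets $G_i$ and $F_i$ have equally many fillers.*

*(c) In each block, the nonempty bins form a final segment, and only the first $M+k$ bins can be loose.*

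*Proof.* (a) We use induction on $i$. A set $Z_i$ arises by adding one decoy to $G_{i-1}$. Since this is no improvement, bin $i$ is nonempty and $g(G_i)\ge g(Z_i)$. Lemma 5 then identifies $G_i$. The same induction with a $w$-item and dust, using Eq. (8), identifies $F_i$ for $i\le q+1$. For larger $i$ no $w$-item fits, and $f(F_i)\ge f(G_i)$ forces a $z$-item.

(b) We have $g(G_i)\ge g(F_i)$ and $f(F_i)\ge f(G_i)$. So it suffices to show that both $f$ and $g$ strictly increase with $t$ on clean feasible sets of size $i$. This is clear for $f=h_t$. The cost is $i+tq$, and both $t/(i+tq)$ and $(t(q+1)+B/4)/(i+tq)$ strictly increase in $t$, because $i>B/2$. Hence $f/c$ strictly increases, while $c/\phi(c/B)$ does not decrease.

(c) Let $i$ and $i+1$ lie in the same block, and let $F_i$ exist and have $t$ fillers. By Eq. (9), a dust item can be added to $F_i$, and so can a filler if $t<t_i^*$. Quietness and (a) imply that $F_{i+1}$ exists and has at least $\min\{t+1,t^*_i\}$ fillers.

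The first solution of the run to reach or pass a given block landed in one of its first $k$ bins, since no mutation has flipped more than $k$ bits. Bins never become empty again, and $t_i^*\le M$, so the claim follows. □

A quiet population can accept key items only in two situations.

**Lemma 7.** *Let $X$ belong to a quiet population. Let $Y$ contain a key item and differ from $X$ in at most $k$ items. Then $Y$ is rejected, unless*

*(i) some loose bin is within distance $k$ of $|X|$; or*

*(ii) bin $R+2$ is empty, $R+2-k\le|X|\le R+1$, and the heavy item of $X$ is not in $Y$.*

*Proof.* Assume that $Y$ is feasible and that (i) fails. Let $Y$ have size $i$, with $j\le k$ pieces and $t$ fillers. We first show:

> $(*)$ If $j\ge1$, and $X$ has a filler or $|X|>R+1$, then $X$ has a heavy item and $Y$ has none.

By Lemma 6 and Eq. (9), such an $X$ has $c(X)>B-q$, and its heavy item, if any, is a $z$-item. If the conclusion of $(*)$ failed, the mutation would save no cost on heavy items. Then $c(Y)\ge c(X)-k(q+1)+L>B$, a contradiction.

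(1) Suppose $i\le R+1$. Lemmas 5 and 6 give $g(Y)<g(G_i)$, so it remains to show $f(Y)<f(F_i)$. The set $Y$ has no $w$-item. Thus Eq. (8) settles the claim unless $Y$ has a $z$-item and $i>q+1$.

In that case $j\ge1$. By $(*)$, $X$ has no filler, so $t\le k$. Feasibility of $Y$ gives

$$tq+j(k^2q-1)\le R+1-i<(t_i^*+1)q,$$

and hence $t^*_i\ge t+jk^2-1$. Bin $i$ is not loose, so $F_i$ has $t_i^*$ fillers. Since $(t+jk^2)(q+1)/B=O(1/k)$, the minimum defining $h$ is attained by its first term up to index $t+jk^2$. Therefore

$$f(F_i)-f(Y)\ \ge\ \mu(jk^2-1)\frac{q+1}{B}-\frac{D_zj}{2k^2}\ =\ \frac{j}{2k^2}\big(\mu-D_z-o(1)\big)>0.$$

(2) Suppose $i\ge R+2$. Then $Y$ has no heavy item, so $j\ge1$. By $(*)$ we have $R+2-k\le|X|\le R+1$. Such an $X$ has a $z$-item and, by Eq. (9), no filler. So $t\le k$ and $f(Y)=O(1/k)$. As $c(Y)>B/2$, also $g(Y)=O(1/k)$.

If (ii) fails, bin $R+2$ is nonempty. By Lemma 6(c), so is bin $i$, which lies in the same block. It is not loose, so both $F_i$ and $G_i$ have $R/q-1$ fillers. Their $f$ and $g$ values are then $\Omega(1)$, and $Y$ is rejected. □

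It remains to show that, whenever the population is open to key items, decoys are very likely to arrive first.

*Proof of Theorem 3.* Clean feasible sets have value at most $r+3\varepsilon$. By Lemma 4, it suffices to show that the run is stopped within $2^k$ iterations with probability $O(1/k)$. An iteration flips more than $k$ bits with probability at most $1/(k+1)!$, so this cause contributes $O(1/k)$.

By Lemma 7, any other stop requires one of the three *accidents* below. We pair each with a *progress event* and use the following comparison. Suppose that in every iteration up to the stop, conditional on the past, the accident is at most $\kappa$ times as likely as the progress event. Suppose also that the progress event can occur at most $N$ times. Summing the conditional probabilities over all iterations shows that the expected number of accidents is at most $\kappa N$.

There are at most $2k^2$ key items, $|P|\le2B+1$, and every member of $P$ omits $\Omega(n)$ interchangeable decoys of each type.

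(1) *The population is not quiet, and a key bit flips.* This has probability $O(k^2/n)$. Progress is an improvement obtained by adding one decoy, which has probability $\Omega(1/B)$ in such a population. Clean feasible sets of a given size have only $O(M)$ different pairs $(f,c)$, so $N=O(BM)$. Hence $\kappa N=O(k^2B^2M/n)=O(1/k)$.

(2) *The population is quiet, the parent's size is within distance $k$ of a loose bin, and a key bit flips.* If there are $\ell$ loose bins, this has probability $O(\ell k^3/(n|P|))$. Progress is the event that, in a quiet population, the set $F_i$ of a loose bin is selected and one of its dust items is exchanged for a filler. The result is feasible by Eq. (9), and it raises $f(F_i)$.

Each such $F_i$ has at least $q-M\ge q/2$ dust items, so progress has probability $\Omega(\ell q/(n|P|))$. By Lemma 6(c), it occurs only at $O(M^2)$ fixed sizes, and it occurs $O(M)$ times at each. Hence $\kappa N=O(k^3M^3/q)=O(1/k)$.

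(3) *The population is quiet, condition (ii) of Lemma 7 holds, and a key bit flips.* The heavy item of the parent must also flip, so this has probability $O(k^3/(n^2|P|))$. Progress is the event that $G_{R+1}$ loses its $z$-item and gains two dust items, thereby filling the empty bin $R+2$. This has probability $\Omega(1/(n|P|))$ and occurs at most once. Hence $\kappa N=O(k^3/n)$.

The three bounds sum to $O(1/k)$. □

Instance I is easy for the generalized greedy algorithm whenever $D>2r$, which is the case for $\phi_a$ with $a>0$. Take $\varepsilon<\min\{r,D-2r\}/4$ and measure gain per fraction of the budget. A piece offers at least $D$, and $v^*$ offers at least $2r-o(1)$. A $z$-item that still fits offers at most $2r+4\varepsilon$, and at most $4\varepsilon$ once all pieces are chosen. All other decoys offer at most $r+3\varepsilon+o(1)$. So the greedy algorithm collects all of $O$.

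### The Exact Ratios

**Corollary 1.** *Let $0<\alpha\le1$ and $0\le a\le\alpha$, and consider EAMC with denominator $\phi_a$ on instances with $\alpha_f=\alpha$.*

*(a) Its polynomial-time ratio is exactly $\rho(\alpha,a)$, both for linear costs and for general monotone costs with the benchmark $\tilde X$.*

*(b) Let $\delta\in(0,1]$. On linear-cost instances having an optimal solution whose items each cost at most $\delta B$, its polynomial-time ratio lies in $[\sigma_\delta(\alpha,a),\sigma_0(\alpha,a)]$. It therefore tends to $\sigma_0(\alpha,a)$ as $\delta\to0$.*

*Moreover, no admissible denominator has a polynomial-time ratio above $\rho(\alpha,0)=\alpha/(1+\alpha)$ on the classes in (a).*

*Proof.* The lower bounds are Theorem 2. For $\phi=\phi_a$ and $b=e^{-a/2}$, we have $\gamma=b^2/\phi(1)$, so $r_{\rm II}=\sigma_0(\alpha,a)$. Furthermore,

$$2\phi(1)\ge2(1-1/e)>5/4\ge1+b-b^2.$$

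This gives $(2+\gamma)\phi(1)\ge1+b$. Since $\phi(1)=(1+b)\phi(1/2)$, it follows that $(2+\gamma)\phi(1/2)\ge1$. So the maximum in Eq. (4) is attained by its first term, and $r_{\rm I}=\rho(\alpha,a)$. Theorem 3 now gives both upper bounds. The last statement follows from Theorem 3 and $r_{\rm I}\le\alpha/(1+\alpha)$. □

The trade-off is easiest to see in terms of odds:

$$\frac{\rho}{1-\rho}=\alpha\int_0^1e^{-at/2}\,dt,\qquad\frac{\sigma_0}{1-\sigma_0}=\alpha\int_0^1e^{at}\,dt.$$

Both equal $\alpha$ at $a=0$, and they move in opposite directions as $a$ grows. For submodular $f$ and the original choice $a=1$,

$$\rho=\frac{2(\sqrt e-1)}{3\sqrt e-2}\approx0.44038.$$

This exceeds the upper bound $0.42945$ for the generalized greedy algorithm under linear costs.

## Conclusion

We have determined the polynomial-time approximation ratio of EAMC for every parameter $0\le a\le\alpha_f$. It is linear rather than quadratic in $\alpha_f$, and for submodular objectives with linear costs it exceeds the ratio of the generalized greedy algorithm. The exponential in the surrogate lowers the worst-case ratio and raises the ratio on optima made of cheap items.

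Our hard instances are asymptotic, and we have not optimized the exponent $47$. Instance II restricts only the optimal items and still uses expensive decoys, so the ratio for $a<\alpha_f$ may be higher when every item is cheap. We also leave open the exact ratio for a fixed $\delta<1/2$, and whether a non-concave denominator can exceed $\alpha_f/(1+\alpha_f)$.
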